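# Root-n Quantile Regression of Recurrent Event Risk: Exact Conditions on Follow-up

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ma, Peng, Huang and Fu modeled the latent risk of recurrent events by linear quantile regression. They stated a root-$n$ Gaussian limit for the coefficient process under an operator invertibility condition. We show that this condition is incompatible with their other assumptions, and we determine when such a limit is attainable. The answer depends on the probability $G(t)$ of being followed to time $t$. We construct an estimator that is root-$n$ normal at fixed quantile levels if $\int^\infty t^{-3/2}G(t)^{-1}dt<\infty$. Under a slightly stronger integral test, it converges weakly as a process. It needs no invertibility assumption, no bound on the latent risk, and no parametric model for the baseline intensity or for covariate-dependent censoring. For regularly varying follow-up tails with covariate overlap, each test is also necessary, for every estimator. We further obtain the minimax rate for all power-law tails.

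## 1 Introduction

Patients with the same baseline characteristics often experience disease-related events at very different rates. The proportional intensity model (Andersen and Gill, 1982) and its frailty extension (Wang et al., 2001) make a covariate act in the same way on low-risk and high-risk subjects. Ma et al. (2018) removed this restriction. They gave each subject a latent multiplier $\gamma$ of a common intensity and placed a linear quantile regression (Koenker and Bassett, 1978) on $\log\gamma$.

Their main result, Theorem 2, asserts that $n^{1/2}(\hat\beta-\beta_0)$ converges weakly to a Gaussian process. It rests on their condition C3, which requires the derivative of the population estimating function to have a continuous inverse. We refer throughout to the 2018 version and have not compared the conditions of the later version (Ma et al., 2021).

We first show that C3 fails whenever the expected exposure is finite, which includes the bounded follow-up of their theorem. The obstacle lies in the data: under bounded follow-up no estimator has a polynomial rate of convergence. We then recover the conclusion of their theorem, for a new estimator, with C3 replaced by an explicit condition that is both sufficient and necessary. For example, suppose the probability of follow-up to time $t$ is of order $t^{-1/2}(\log t)^a$ for all covariate values. Then a root-$n$ limit at a fixed quantile level is attainable exactly when $a>1$, and a root-$n$ limit for the process exactly when $a>2$.

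The closest earlier work concerns latent distributions without covariates. Logarithmic rates for Poisson mixtures at fixed exposure go back to Zhang (1995), Hengartner (1997) and Roueff and Rydén (2005). Fathallah (2026) obtained minimax rates for the mixing density when a common exposure grows with $n$, and Lee and Kennedy (2026) treated binomial mixing densities with unequal numbers of trials. Jochmans and Weidner (2018) obtained root-$n$ limits when every subject's noise vanishes. For additive errors, Hall and Lahiri (2008) characterized root-$n$ estimability of a distribution function, Söhl and Trabs (2012) proved a uniform central limit theorem, and Delaigle and Meister (2008) allowed unequal error laws. Our first test is an analogue of the Hall–Lahiri condition. Hausman et al. (2021) studied quantile regression with an additive error in the response. We know of no earlier necessary and sufficient condition for root-$n$ quantile regression of a latent event rate.

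Several of our tools are borrowed. Averaging the terms of a telescoping sum over different subsamples is the idea of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) and of partitioned estimators for censored costs (Bang and Tsiatis, 2000). Our weights are a constrained version of the kernel balancing weights of Hirshberg et al. (2019) and Kallus (2020). Our second test has the form familiar from random Fourier series (Marcus and Pisier, 1981).

Section 2 describes the model. Section 3 presents the estimator, its asymptotic properties and the lower bounds. Section 4 works out examples, and Section 5 discusses limitations. Proofs are in the Appendices.

## 2 The Model

Let $N^*(t)$ count a subject's events up to time $t$, let $C$ be the censoring time, and let $X\in\mathbb R^p$ be a covariate vector with first entry 1. Write $N(t)=N^*(t\wedge C)$ and $m=N^*(C)$. We observe $n$ independent copies of $\{N(\cdot),C,X\}$.

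Given $(\gamma,X,C)$, the process $N^*$ is Poisson with mean function $\gamma\mu_0(t)$. The continuous function $\mu_0$ is unknown, and the time unit is chosen so that $\mu_0(1)=1$. Follow-up may continue beyond time 1. The latent risk satisfies
$$Y\doteq\log\gamma=X^\top\beta_0(U),\qquad U\sim\mathrm{Unif}(0,1)\ \text{independent of }(X,C),\tag{2.1}$$
where $u\mapsto x^\top\beta_0(u)$ is increasing. This is the model of Ma et al. (2018), including their censoring assumptions. In particular, $C$ may depend on $X$.

We estimate $\beta_0$ on $\mathcal T=[\tau_L,\tau_U]$, where $0<\tau_L<\tau_U<1$. Fix an open interval $I\supset\mathcal T$ with closure in $(0,1)$. Follow-up enters our results through
$$G(t)=\operatorname{ess\,inf}\Pr(C\ge t\mid X),\qquad \bar G_s(t)=E\left[\min\Big\{1,\frac{1+\mu_0(C)}t\Big\}^s\right].$$
For a nonincreasing function $H\geq0$, define
$$\mathcal I_1(H)=\int_1^\infty\frac{dt}{t^{3/2}H(t)},\qquad 
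\mathcal I_2(H)=\int_2^\infty\left\{\int_t^\infty\frac{du}{u^{3/2}H(u)}\right\}^{1/2}\frac{dt}{t(\log t)^{1/2}},$$
with $1/0=\infty$. Finiteness of $\mathcal I_2(H)$ implies that of $\mathcal I_1(H)$.

## 3 Estimation and Inference

### 3.1 Estimating equation

If $Y$ were observed, we would use the score $X\{1(Y\le X^\top b)-\tau\}$. We approximate the indicator at the landmark times $t_j=A4^j$, $j=0,\dots,J$, where $A$ is a constant. Put
$$\Phi_j(N,z)=\Pr\{\mathrm{Bin}(N,e^{-z}\wedge1)<4^j\},\qquad
\phi_j(b)=\Phi_j\Big(N^*(t_j),\ X^\top b+\log\frac{\mu_0(t_j)}{4^j}\Big).\tag{3.1}$$
This amounts to thinning the events in $[0,t_j]$ until their count is Poisson with mean $4^j\exp(Y-X^\top b)$, and asking whether fewer than $4^j$ remain. The conditional mean of $\phi_j(b)$ then depends on $b$ and $Y$ only through $X^\top b-Y$. It is a step function smoothed at scale $2^{-j}$.

With $\phi_{-1}=\tau$, we have
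$$\phi_J-\tau=\sum_{j=0}^J(\phi_j-\phi_{j-1}).$$
The $j$th increment has second moment $O(2^{-j})$ and is observed whenever $C\ge t_j$. We average each increment over the subjects for whom it is observed. The estimating function is
$$S_n(b,\tau)=\sum_{j=0}^J\sum_{i=1}^n w_{ij}X_i\{\hat\phi_{ij}(b)-\hat\phi_{i,j-1}(b)\},\qquad \hat\phi_{i,-1}=\tau.\tag{3.2}$$
Here $\hat\phi_{ij}$ is (3.1) with an estimate $\hat\mu_j$ in place of $\mu_0(t_j)$. The weight $w_{ij}$ vanishes unless $R_{ij}\doteq1(C_i\ge t_j)$ equals 1. The weights restore a common covariate distribution across landmarks, so that the sum still telescopes.

### 3.2 Estimation algorithm

Let $\mathcal B\subset\mathbb R^p$ be a compact convex parameter set. Let $\mathcal H$ be the reproducing kernel Hilbert space with kernel $\mathcal K_x(x')=\exp(-\|x-x'\|)$ on $\mathbb R^p$.

*Step 1.* Choose $J$, and take $A\ge L_0\exp(3+\max_{x\in\mathcal X,b\in\mathcal B}|x^\top b|)$, with $\mathcal X$ and $L_0$ as in R1–R2 below. Set $t_{-1}=1$.

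*Step 2.* With $a_{ij}=R_{ij}\min\{4^{-j}N_i(t_j),1\}$, compute
$$\hat\vartheta_j=\frac{\sum_i a_{ij}N_i(t_{j-1})/N_i(t_j)}{\sum_i a_{ij}},\qquad \hat\mu_j=\prod_{l=0}^j\hat\vartheta_l^{-1}.$$
Terms with $a_{ij}=0$ are omitted, and $\hat\vartheta_j$ is set to 1 if it is zero or undefined. This is a bounded-influence version of the conditional likelihood idea of Wang et al. (2001).

*Step 3.* For each $j$, let $w_j=(w_{1j},\dots,w_{nj})$ minimize
$$\mathcal Q(w)=\Big\|\sum_i(w_i-n^{-1})\mathcal K_{X_i}\Big\|_{\mathcal H}^2+\sum_iw_i^2$$
subject to $0\le w_i\le4^{-J}R_{ij}$ and $\sum_iw_i\le2$. This is a convex quadratic program.

*Step 4.* Let $\hat\beta(\tau)$ minimize $\|S_n(b,\tau)\|$ over $b\in\mathcal B$.

### 3.3 Large sample properties

We use the following regularity conditions.

**R1.** $X$ takes values in a compact set $\mathcal X\subset\{1\}\times\mathbb R^{p-1}$, and $E(XX^\top)$ is positive definite.

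**R2.** $L_0^{-1}\le\mu_0(t)/t\le L_0$ for $t\ge1$, and $\Pr\{\mu_0(C)>0\}>0$.

**R3.** $\beta_0$ belongs to the class $\mathcal F(L)$ of continuously differentiable $\beta:(0,1)\to\mathbb R^p$ such that:

- (a) $x^\top\beta'(u)\ge L^{-1}\{1+\|\beta'(u)\|\}$ for all $x\in\mathcal X$ and $u\in(0,1)$;
- (b) on $I$, $\|\beta'\|\le L$ and $\beta'$ is $L$-Lipschitz;
- (c) $\mathcal B$ contains the $1/L$-neighborhood of $\beta(\mathcal T)$.

Condition R2 fixes only the growth order of $\mu_0$; any other known order can be handled by a time change. Condition R3(a) says that $Y$ has a bounded conditional density and that the quantile planes do not cross near $\mathcal X$. It allows unbounded $\gamma$, and it covers the normal, $t_3$ and heteroscedastic risk distributions simulated by Ma et al. (2018). Condition R3(b) is a local version of the smoothness in their C2 and C4.

We begin with their condition C3(a). It requires the map
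$$\upsilon(\beta)(\tau)=E_{\beta_0}\big[X\,{\Pr}_\beta\{Y<X^\top\beta(\tau)\mid m,C,X\}\big]$$
to be Fréchet differentiable at $\beta_0$ with a continuously invertible derivative. We use the supremum norm, as their proofs do.

**Proposition 1.** *Assume R1 and $E\mu_0(C)<\infty$. Suppose that $x^\top\beta_0$ is strictly increasing for $x\in\mathcal X$, and that $\beta_0'$ is Lipschitz and nonzero on $I$. Then C3(a) fails.*

For a full-rank design, these hypotheses follow from their C1(b), C2, C4 and $\mu_0(C)\le1$. Indeed, $x^\top\beta_0'=\exp(-x^\top\beta_0)/h_x$, where their function $h_x$ is Lipschitz by C4 and bounded below on $I$ by C2.

Write $v_j=2^{-j}/G(t_j)$ and $V_J=\sum_{j=0}^Jv_j$.

**Theorem 1.** *Assume R1–R3, $J\to\infty$ and $nG(t_J)/4^J\to\infty$. The law of $C$ given $X$ may depend on $n$. Then $\sup_{\mathcal T}\|\hat\beta-\beta_0\|=o_p(1)$, and for each $\tau\in\mathcal T$,*
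$$\|\hat\beta(\tau)-\beta_0(\tau)\|=O_p\{4^{-J}+(V_J/n)^{1/2}\}.$$
*Both statements hold uniformly over $\beta_0\in\mathcal F(L)$.*

**Theorem 2.** *Assume R1–R3, let the law of $(X,C)$ be fixed, and take $J=\lfloor\log_8n\rfloor$. Let $\mathbb G$ be the centered Gaussian process with covariance $E\{\eta(\tau)\eta(\tau')^\top\}$, where $\eta$ is defined in (B.6).*

*(a) If $\mathcal I_1(G)<\infty$, the finite-dimensional distributions of $n^{1/2}(\hat\beta-\beta_0)$ converge to those of $\mathbb G$. For each $\tau\in\mathcal T$, the error is $O_p(n^{-1/2})$ uniformly over $\mathcal F(L)$.*

*(b) If $\mathcal I_2(G)<\infty$, then $\mathbb G$ has a tight version and $n^{1/2}(\hat\beta-\beta_0)$ converges weakly to it in $\ell^\infty(\mathcal T)^p$. Moreover, $\sup_{\mathcal T}\|\hat\beta-\beta_0\|=O_p(n^{-1/2})$ uniformly over $\mathcal F(L)$.*

The lower bounds are local. Fix $\beta_0\in\mathcal F(L)$ and $\varepsilon>0$, and put
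$$\mathcal N=\{\beta\in\mathcal F(2L):\ \sup_u\|\beta(u)-\beta_0(u)\|\le\varepsilon\}.$$
Let $s\ge2$ be an integer such that the $(s-1)$th derivative of $\beta_0$ is Lipschitz on $I$. The choice $s=2$ is always allowed. Set
$$\omega_\nu=\{\nu^2\bar G_s(\nu^2)\}^{-1},\qquad \bar V_M=\sum_{\nu=1}^M\omega_\nu.$$

**Theorem 3.** *Assume R1–R3. Let $\tau\in\mathcal T$, and let $l$ be a coordinate with $\beta_{0l}'(\tau)\ne0$; at least one exists. The following hold for every estimator $\tilde\beta$, even if $\mu_0$ and the law of $(X,C)$ are known.*

*(a) There is $c>0$, not depending on $n$, $M$ or the law of $C$, such that for all $n,M\geq1$,*
$$\sup_{\beta\in\mathcal N}{\Pr}_\beta\Big[|\tilde\beta_l(\tau)-\beta_l(\tau)|\ge c\min\{M^{-2},(\bar V_M/n)^{1/2}\}\Big]\ge\frac14.$$

*(b) If $\mathcal I_1(\bar G_s)=\infty$, then $\sup_{\beta\in\mathcal N}\Pr_\beta\{n^{1/2}|\tilde\beta_l(\tau)-\beta_l(\tau)|>t\}\to1$ for every $t$.*

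*(c) If $\mathcal I_2(\bar G_s)=\infty$, then $\sup_{\beta\in\mathcal N}\Pr_\beta\{n^{1/2}\sup_{\mathcal T}\|\tilde\beta-\beta\|>t\}\to1$ for every $t$.*

Call a quantity *root-$n$ estimable* if some estimator has error $O_p(n^{-1/2})$ uniformly over $\mathcal N$.

**Corollary 1.** *Assume R1–R3 and $G(t)\asymp\Pr(C\ge t)\asymp H(t)$, with $H$ regularly varying at infinity. Then, at every $\beta_0\in\mathcal F(L)$:*

- *the vector $\beta(\tau)$ is root-$n$ estimable if and only if $\mathcal I_1(G)<\infty$;*
- *the function $\beta$ is root-$n$ estimable in the supremum norm on $\mathcal T$ if and only if $\mathcal I_2(G)<\infty$.*

*Without the tail assumption, neither is root-$n$ estimable if $E(C^{1/2})<\infty$.*

### 3.4 Batch-based inference

Intervals can be formed without estimating the covariance. Split the sample into a fixed number $B\ge2$ of equal groups and compute $\hat\beta$ in each. Under Theorem 2(a), the $B$ estimates of a coefficient at level $\tau$ are independent and have a common normal limit. The usual $t_{B-1}$ interval therefore has asymptotically exact coverage whenever the limiting variance is positive. Under Theorem 2(b), the same is true for continuous linear functionals of $\beta_0$, including the average effects and constancy contrasts used by Ma et al. (2018).

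## 4 Examples

In this section, assume R1–R3 and suppose that $\mathcal F(L)$ contains an affine function all of whose coordinates have nonzero slope. This holds for large $L$. Minimax statements refer to any one coefficient at a fixed $\tau\in\mathcal T$, over $\mathcal F(2L)$, with error measured in probability.

### 4.1 A fixed follow-up distribution

**Corollary 2.** *If $G(t)\asymp\Pr(C\ge t)\asymp t^{-\kappa}$ with $\kappa>0$, the minimax rate is*
$$n^{-1/2}\ \ (\kappa<\tfrac12),\qquad (\log n/n)^{1/2}\ \ (\kappa=\tfrac12),\qquad n^{-2/(3+2\kappa)}\ \ (\kappa>\tfrac12),$$
*and $\hat\beta$ attains it for a suitable $J$. If $C$ is bounded, no rate $n^{-a}$ with $a>0$ is attainable.*

At the boundary, let $G(t)\asymp\Pr(C\ge t)\asymp t^{-1/2}(\log t)^a$. Then $\mathcal I_1(G)<\infty$ exactly when $a>1$. In that case the outer integrand of $\mathcal I_2(G)$ is of order $t^{-1}(\log t)^{-a/2}$, so $\mathcal I_2(G)<\infty$ exactly when $a>2$. For $1<a\le2$, therefore, $\hat\beta(\tau)$ is root-$n$ normal at every level, yet no estimator is root-$n$ consistent in the supremum norm throughout $\mathcal N$.

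### 4.2 Planned follow-up

**Corollary 3.** *Let the law of $C$ depend on $n$. The rate $n^{-1/2}$ is attained with a bounded $C$ satisfying $EC=O(n^{1/4})$. It is unattainable if $EC=o(n^{1/4})$. It is also unattainable if all subjects have the same follow-up $n^a$ with $0\le a<1/2$.*

Unequal follow-up thus lowers the required average duration from essentially $n^{1/2}$ to $n^{1/4}$. The resulting total, $n^{5/4}$, matches the known cost of non-adaptive multilevel nested simulation (see Giles and Haji-Ali, 2019).

## 5 Discussion

Root-$n$ quantile regression of recurrent event risk is possible when enough subjects, though a vanishing fraction, are followed for a long time. The requirement is strong, and Theorem 3 shows that it cannot be avoided. With bounded follow-up, root-$n$ inference on $\beta_0(\tau)$ needs further restrictions on $\beta_0$.

Our positive results concern the estimator of Section 3.2. We do not settle whether the conditional score estimator of Ma et al. (2018) is consistent. We make no efficiency claim and report no simulations, and the constant $A$ is probably conservative. Theorems 2 and 3 hold for arbitrary follow-up laws, but we have shown that they match only under the tail assumption of Corollary 1. Unbounded covariates can produce large counts within a bounded window, and their effect on these thresholds remains open.

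## Appendices

Throughout, $K$ and $c$ denote positive constants that may change from line to line. In Appendices A and B they do not depend on $n$, $j$ or $\beta_0\in\mathcal F(L)$. We write $h_j=2^{-j}$, $G_j=G(t_j)$ and $\mathbf e=(1,0,\dots,0)^\top$.

Let $H$ be nonincreasing, and put $u_j=2^{-j}/H(A4^j)$ for a fixed $A\geq1$. Splitting the integrals at the points $A4^j$ gives
$$\mathcal I_1(H)<\infty\iff\sum_j u_j<\infty,\qquad
\mathcal I_2(H)<\infty\iff\sum_{j\geq1} j^{-1/2}\Big(\sum_{l\ge j}u_l\Big)^{1/2}<\infty.\tag{A.0}$$
By condensation, the last condition is equivalent to $\sum_a2^{a/2}(\sum_{l\ge2^a}u_l)^{1/2}<\infty$.

### Appendix A: Properties of the thinned indicators

Let $F(\cdot\mid x)$ and $f(\cdot\mid x)$ be the conditional distribution function and density of $Y$. By R3, $f\le L$. For $r>0$, let $\mathcal B_r$ be the closed $r$-neighborhood of $\beta_0(\mathcal T)$. By R3 we can fix $r$, independent of $\beta_0$, such that $\mathcal B_r\subset\mathcal B$ and, for $b\in\mathcal B_r$ and $x\in\mathcal X$,
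$$f(x^\top b\mid x)\ge c,\qquad |f(x^\top b-v\mid x)-f(x^\top b\mid x)|\le K|v|\quad(v\in\mathbb R).\tag{A.1}$$
The second bound uses local Lipschitz continuity for small $v$ and boundedness for large $v$.

Put $\mathcal B^+=\{b+\delta\mathbf e:b\in\mathcal B,|\delta|\le1\}$. By the choice of $A$, the second argument of $\Phi_j$ in (3.1) is at least 2 for $b\in\mathcal B^+$. Let $\dot\phi_j$ denote the derivative in that argument, and define
$$F_j(x,b)=E\{\phi_j(b)\mid X=x\},\qquad f_j(x,b)=E\{\dot\phi_j(b)\mid X=x\}.$$
The $\mathcal H$-norm of a function on $\mathcal X$ means the smallest norm of an extension.

**Lemma 1.** *Let $b\in\mathcal B^+$ and $\tau\in\mathcal T$.*

*(a) $0\le\dot\phi_j\le K/h_j$, and $\dot\phi_j$ is $Kh_j^{-4}$-Lipschitz in $b$.*

*(b) $f_j\le L$, and $E\{|\phi_j(b)-1(Y\le X^\top b)|\mid X\}\le Kh_j$.*

*(c) For $b\in\mathcal B_r$, $|F_j(x,b)-F(x^\top b\mid x)|\le Kh_j^2$ and $|f_j(x,b)-f(x^\top b\mid x)|\le Kh_j$.*

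*(d) The entries of $x[F_j\{x,\beta_0(\tau)\}-\tau]$ have $\mathcal H$-norm at most $Kh_j$. Those of $xF_j(x,b)$ and $xx^\top f_j(x,b)$ have $\mathcal H$-norm at most $Kh_j^{-p}$.*

*Proof of Lemma 1.* Put $k=4^j$ and $\pi=e^{-z}\le1/2$. Differentiation gives
$$\partial_z\Pr\{\mathrm{Bin}(N,\pi)<k\}=k\Pr\{\mathrm{Bin}(N,\pi)=k\}.$$
The last probability is at most $Kk^{-1/2}$. For $N<4k/3$ this follows from Chebyshev's inequality. For $N\ge4k/3$, write it in terms of Poisson masses as
$$\mathrm{Po}(k;N\pi)\,\mathrm{Po}\{N-k;N(1-\pi)\}/\mathrm{Po}(N;N)$$
and use Stirling's formula. Applying the derivative identity at $k$ and $k+1$ bounds the second derivative by $2k^2$. This proves (a).

Let $\Gamma$ be gamma distributed with shape $k$ and unit scale. Let $\xi_j=\log(k/\Gamma)$, with distribution function $\Lambda_j$. Poisson thinning gives
$$E\{\phi_j(b)\mid X,C,Y\}=\Pr\{\mathrm{Poisson}(ke^{Y-X^\top b})<k\mid X,Y\}=\Lambda_j(X^\top b-Y).\tag{A.2}$$

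The density of $\xi_j/h_j$ is $c_k\exp\{-\rho_k(y)\}$. Here $c_k\le1$ by Stirling's formula, $\rho_k(y)=k\rho(h_jy)$ and $\rho(v)=v+e^{-v}-1$. We have
$$\rho(v)\ge c\min(v^2,|v|),\qquad e^{-v}\le K\{1+\rho(v)\},\qquad (1-e^{-v})^2\le K\rho(v)\{1+\rho(v)\}.$$
Hence $\rho_k(y)\ge c(|y|-1)$, and every derivative of $\rho_k$ is bounded by $K(1+\rho_k)$. It follows that
$$|\Lambda_j^{(a)}(v)|\le K_ah_j^{-a}e^{-c|v|/h_j},\qquad a\ge1.\tag{A.3}$$
In particular $E\xi_j^2\le Kh_j^2$. The standard digamma inequality gives $0<E\xi_j<1/k=h_j^2$.

By (A.2), $F_j(x,b)=EF(x^\top b-\xi_j\mid x)$ and $f_j(x,b)=Ef(x^\top b-\xi_j\mid x)$. Since $0\le\phi_j\le1$, the expectation in (b) is at most $L\int|\Lambda_j(v)-1(v\ge0)|dv=LE|\xi_j|$. This proves (b). Part (c) follows from (A.1) and the two moment bounds.

For (d), let $\mathcal O$ be the open $1/(2L)$-neighborhood of $\mathcal X$ in $\mathbb R^p$. For $x\in\mathcal O$, R3(a) holds with $2L$ in place of $L$. Extend $F_j$ to $\mathcal O$ by
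$$F_j(x,b)=\int_0^1\Lambda_j[x^\top\{b-\beta_0(u)\}]\,du,$$
and extend $f_j$ in the same way with $\Lambda_j'$. Substitute $v=x^\top\{b-\beta_0(u)\}$, so that $|dv/du|\ge1/(2L)$.

If $b=\beta_0(\tau)$, then $\|b-\beta_0(u)\|\le2L|v|$. By (A.3), every $x$-derivative of $F_j$ of order $1\le a\le p$ is bounded by
$$K\int|v|^a|\Lambda_j^{(a)}(v)|\,dv\le Kh_j.$$
Also $|F_j-\tau|\le2LE|\xi_j|\le Kh_j$. For general $b$, we have $\|b-\beta_0(u)\|\le K(1+|v|)$. The same calculation then bounds all derivatives of $F_j$ and $f_j$ up to order $p$ by $Kh_j^{-p}$.

Finally, the Fourier transform of $e^{-\|x\|}$ is proportional to $(1+\|\omega\|^2)^{-(p+1)/2}$. Thus $\mathcal H$ is the Sobolev space of order $(p+1)/2\le p$. Multiplying by a fixed smooth cutoff, supported in $\mathcal O$ and equal to 1 on $\mathcal X$, proves (d). ∎

### Appendix B: Proofs of Theorems 1–2

Assume the conditions of Theorem 1. Let $\mathcal D$ denote the design $\{(X_i,C_i)\}_{i\le n}$; the weights depend on $\mathcal D$ only. Define
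$$\pi_j(x)=\Pr(C\ge t_j\mid X=x),\qquad w_{ij}^*=\frac{R_{ij}}{n\pi_j(X_i)},$$
$$\Delta(w)=\sum_i(w_i-n^{-1})\mathcal K_{X_i},\qquad \iota_j=\|\Delta(w_j)\|_{\mathcal H}.$$
Let $\mathcal E_n$ be the event that $\sum_iw_{ij}^*\le3/2$ for all $j\le J$.

**Lemma 2.** *(a) $\Pr(\mathcal E_n)\to1$. For large $n$ and all $j\le J$,*
$$E\{(\iota_j^2+\|w_j\|^2)1_{\mathcal E_n}\}\le2/(nG_j).$$
*(b) If the law of $(X,C)$ is fixed, then $n\iota_j^2+n\|w_j-w_j^*\|^2=o_p(1)$ for each fixed $j$.*

*Proof of Lemma 2.* Chebyshev's inequality gives $\Pr(\mathcal E_n^c)\le4(J+1)/(nG_J)\to0$. For large $n$ we have $w_{ij}^*\le4^{-J}/2$. Hence $w_j^*$ is feasible on $\mathcal E_n$, and there $\mathcal Q(w_j)\le\mathcal Q(w_j^*)$. Since $\|\mathcal K_x\|_{\mathcal H}=1$ and $\Delta(w_j^*)$ is a sum of independent centered terms, $E\mathcal Q(w_j^*)\le2/(nG_j)$. This proves (a).

For (b), drop the index $j$. Let $\mathcal H_0$ be the closure of
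$$\big\{E[R\varphi(X)\mathcal K_X]:\varphi\text{ bounded and measurable}\big\}.$$
If $g\perp\mathcal H_0$, then $E\{\pi(X)\varphi(X)g(X)\}=0$ for all such $\varphi$, so $g(X)=0$ almost surely. By separability, $\mathcal K_X\in\mathcal H_0$ almost surely.

By Gram–Schmidt, $\mathcal H_0$ has an orthonormal basis of the form $g_a=E[R\varphi_a(X)\mathcal K_X]$. Write $n^{1/2}\Delta(w^*)=\sum_az_ag_a$. The numbers $Ez_a^2$ are summable and do not depend on $n$. For fixed $a_0$, set
$$w_i^\dagger=w_i^*-n^{-3/2}R_i\sum_{a\le a_0}z_a\varphi_a(X_i).$$
The perturbation is $O_p(n^{-3/2})$ uniformly in $i$, while $w_i^*\ge R_i/n$ and $4^{-J}\ge1/n$. So $w^\dagger$ is feasible with probability tending to one. The law of large numbers in $\mathcal H$ gives
$$n^{1/2}\Delta(w^\dagger)=\sum_{a>a_0}z_ag_a+o_p(1),\qquad n\|w^\dagger\|^2=n\|w^*\|^2+o_p(1).$$
Since $a_0$ is arbitrary, $n\mathcal Q(w)\le n\|w^*\|^2+o_p(1)$. Expanding the square gives
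$$n\iota^2+n\|w-w^*\|^2+2\sum_i\frac{w_i-w_i^*}{\pi(X_i)}\le o_p(1).$$

For any $g\in\mathcal H$, the last sum is bounded in absolute value by
$$\|g\|_{\mathcal H}\{\iota+\|\Delta(w^*)\|_{\mathcal H}\}+n^{1/2}\|w-w^*\|\Big[n^{-1}\sum_i\{1/\pi(X_i)-g(X_i)\}^2\Big]^{1/2}.$$
By (a), the first term is $o_p(1)$ and $n^{1/2}\|w-w^*\|=O_p(1)$. As $\mathcal H$ is dense in $L^2$ of the law of $X$, the sum is $o_p(1)$. This proves (b). ∎

Next define
$$\vartheta_j=\frac{\mu_0(t_{j-1})}{\mu_0(t_j)}\in[c,1],\qquad \delta_j=\log\frac{\hat\mu_j}{\mu_0(t_j)},\qquad \alpha_j=Ea_{ij},\qquad \zeta_{ij}=a_{ij}\Big\{\frac{N_i(t_{j-1})}{N_i(t_j)}-\vartheta_j\Big\}.$$

**Lemma 3.** *Uniformly over $\mathcal F(L)$, $\max_{j\le J}|\delta_j|=O_p\{(V_J/n)^{1/2}\}=o_p(1)$. If the law of $(X,C)$ is fixed and $\sum_jv_j<\infty$, then*
$$n^{1/2}\delta_J=-n^{-1/2}\sum_i\sum_{j\ge0}\frac{\zeta_{ij}}{\alpha_j\vartheta_j}+o_p(1).$$

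*Proof of Lemma 3.* Given $N^*(t_j)$ and $(X,C,\gamma)$, the count $N^*(t_{j-1})$ is binomial with success probability $\vartheta_j$. Hence $E\zeta_{ij}=0$ and $E\zeta_{ij}^2\le4^{-j}\alpha_j$.

When $U\ge\tau_L$, the Poisson mean of $N^*(t_j)$ is at least $e^34^j$. In that case $N^*(t_j)\ge4^j$ with probability at least $1/2$, so $\alpha_j\ge cG_j$.

By Chebyshev's inequality, $\sum_ia_{ij}\ge n\alpha_j/2$ for all $j\le J$, outside an event of probability at most $K(J+1)/(nG_J)$. On this event, the ratio in Step 2 differs from $\vartheta_j$ by at most $2|\sum_i\zeta_{ij}|/(n\alpha_j)$. This bound has expectation at most $K(h_jv_j/n)^{1/2}$. Moreover,
$$\sum_{j\le J}(h_jv_j)^{1/2}\le(2V_J)^{1/2},\qquad V_J/n\le2/(nG_J)\to0.$$
Since $\delta_j=-\sum_{l\le j}\log(\hat\vartheta_l/\vartheta_l)$, the first claim follows.

For the second claim, apply the delta method to each term with $l<j_0$. The remaining terms on both sides contribute $O_p\{\sum_{l\ge j_0}(h_lv_l)^{1/2}\}$. Let $j_0\to\infty$. ∎

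Set $w_{i,J+1}=0$ and $W_j(b)=\sum_i(w_{ij}-w_{i,j+1})X_i\phi_{ij}(b)$. Because $\hat\phi_{ij}(b)=\phi_{ij}(b+\delta_j\mathbf e)$, summation by parts gives
$$S_n(b,\tau)=\sum_{j=0}^JW_j(b+\delta_j\mathbf e)-\tau\sum_iw_{i0}X_i.\tag{B.1}$$
Let $\Psi(b)=E\{XF(X^\top b\mid X)\}$ and $\Omega(b)=E\{XX^\top f(X^\top b\mid X)\}$.

**Lemma 4.** *Uniformly over $\mathcal F(L)$, $\sum_iw_{i0}X_i=EX+o_p(1)$, and*
$$\sum_{j<J}\sup_{\mathcal B^+}\|W_j\|+\sup_{\mathcal B^+}\|W_J-\Psi\|=o_p(1),$$
$$\sum_{j<J}\sup_{\mathcal B_r}\|\nabla W_j\|+\sup_{\mathcal B_r}\|\nabla W_J-\Omega\|=o_p(1).$$

*Proof of Lemma 4.* We start with the last claim. Consider $\sum_iw_{il}X_iX_i^\top\dot\phi_{ij}(b)$ for $l\in\{j,j+1\}$, $l\le J$.

Given $\mathcal D$, the summands are independent. By Lemma 1(a,b) and the constraints on the weights, they are bounded by $K4^{-J}/h_j\le Kh_J$. Their total variance is at most $K\|w_l\|^2/h_j\le Kh_J$. Apply Bernstein's inequality on a net of mesh $h_J^5$, which has $e^{O(J)}$ points, and use the Lipschitz bound in Lemma 1(a). With probability tending to one, all these sums lie within $K(Jh_J)^{1/2}$ of their conditional means, uniformly in $b$, $j$ and $l$.

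Let $\ell=\lfloor J/(2p)\rfloor$. By Lemma 1(c), replacing $f_j$ by $f_{j\wedge\ell}$ changes the conditional mean by at most $Kh_\ell$. By Lemma 1(d), the result differs from $E\{XX^\top f_{j\wedge\ell}(X,b)\}$ by at most
$$Kh_\ell^{-p}(\iota_l+\iota_*),\qquad \iota_*=\Big\|n^{-1}\sum_i\mathcal K_{X_i}-E\mathcal K_X\Big\|_{\mathcal H}.$$
Here $h_\ell^{-p}\le h_J^{-1/2}$, and $E\{(\iota_l+\iota_*)1_{\mathcal E_n}\}\le Kh_J$ by Lemma 2(a).

For $j<J$, the population terms for $l=j$ and $l=j+1$ cancel in $\nabla W_j$. For $j=J$, the population term is within $Kh_\ell$ of $\Omega$. The total error is $O_p\{J(Jh_J)^{1/2}+Jh_\ell\}=o_p(1)$.

The proof for $W_j$ is the same, using the bound $|F_j-F|\le Kh_j$, which holds on all of $\mathcal B^+$ by Lemma 1(b). The first claim follows from $\iota_0+\iota_*=o_p(1)$. ∎

*Proof of Theorem 1.* By (B.1) and Lemmas 3–4,
$$S_n(b,\tau)=\Psi(b)-\tau EX+o_p(1)$$
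uniformly on $\mathcal B\times\mathcal T$. The map $\Psi$ is monotone and satisfies $\Psi\{\beta_0(\tau)\}=\tau EX$. By (A.1) and R1, the eigenvalues of its derivative $\Omega$ are at least $c$ on $\mathcal B_r$. Hence
$$\|\Psi(b)-\tau EX\|\ge c\min\{\|b-\beta_0(\tau)\|,r\},$$
and uniform consistency follows.

With probability tending to one, every $\hat\beta(\tau)$ is therefore interior to $\mathcal B$, and $\nabla_bS_n$ is nonsingular there by Lemma 4. The first-order condition for minimizing $\|S_n\|^2$ then forces $S_n\{\hat\beta(\tau),\tau\}=0$.

Let $S_n^0(\tau)$ be (B.1) evaluated at $b=\beta_0(\tau)$ with all $\delta_j=0$, and let $\Omega_\tau=\Omega\{\beta_0(\tau)\}$. Expand each $W_j$ along the segment from $\beta_0(\tau)$ to $\hat\beta(\tau)+\delta_j\mathbf e$. Lemma 4 and (A.1) yield
$$\hat\beta(\tau)-\beta_0(\tau)=-\Omega_\tau^{-1}S_n^0(\tau)-\delta_J\mathbf e+o_p(1)\Big\{\|S_n^0(\tau)\|+\max_j|\delta_j|\Big\},\tag{B.2}$$
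where the $o_p(1)$ factor is uniform in $\tau$.

Now define
$$D_{ij}(\tau)=\phi_{ij}\{\beta_0(\tau)\}-\phi_{i,j-1}\{\beta_0(\tau)\},\qquad d_j(x,\tau)=E\{D_{ij}(\tau)\mid X_i=x\},$$
$$\bar D_{ij}(\tau)=D_{ij}(\tau)-d_j(X_i,\tau),\qquad Z_j(\tau)=\sum_iw_{ij}X_i\bar D_{ij}(\tau).$$
The $d_j$ telescope, so
$$S_n^0(\tau)-\sum_jZ_j(\tau)=\sum_j\sum_i(w_{ij}-n^{-1})X_id_j(X_i,\tau)+n^{-1}\sum_iX_i[F_J\{X_i,\beta_0(\tau)\}-\tau].$$
Lemma 1(c,d) gives
$$\sup_{\mathcal T}\Big\|S_n^0-\sum_jZ_j\Big\|\le K\sum_{j\le J}h_j\iota_j+K4^{-J}.\tag{B.3}$$
By Lemma 2(a), $E(h_j\iota_j1_{\mathcal E_n})\le K(h_jv_j/n)^{1/2}$.

We have $|\bar D_{ij}|\le2$, and $E(|\bar D_{ij}|\mid\mathcal D)\le Kh_j$ by Lemma 1(b). Also $h_{j\vee l}=2^{-|j-l|/2}(h_jh_l)^{1/2}$. For any set $\mathcal L$ of levels, it follows that
$$E\Big\{\Big\|\sum_{j\in\mathcal L}Z_j(\tau)\Big\|^2\,\Big|\,\mathcal D\Big\}\le K\sum_{j,l\in\mathcal L}\|w_j\|\|w_l\|h_{j\vee l}\le K\sigma_{\mathcal L}^2,\qquad \sigma_{\mathcal L}^2\doteq\sum_{j\in\mathcal L}h_j\|w_j\|^2.\tag{B.4}$$
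By Lemma 2(a),
$$E(\sigma_{\mathcal L}^21_{\mathcal E_n})\le2n^{-1}\sum_{j\in\mathcal L}v_j.\tag{B.5}$$
Combining (B.2)–(B.5) with Lemma 3 proves the rate. All bounds used are uniform over $\mathcal F(L)$. ∎

*Proof of Theorem 2.* By (A.0), $\sum_jv_j<\infty$. Since $n\ge8^J$, we have $nG_J/4^J\ge1/v_J\to\infty$. So Theorem 1 applies, and $4^{-J}=O(n^{-2/3})$. This gives the uniform pointwise rate in (a).

The right side of (B.3) is $o_p(n^{-1/2})$. Indeed, Lemma 2(b) handles each fixed $j$, and Lemma 2(a) makes the tail of the sum uniformly small.

Define
$$\eta(\tau)=\sum_{j\ge0}\Big\{-\Omega_\tau^{-1}X\frac{R_j}{\pi_j(X)}\bar D_j(\tau)+\mathbf e\,\frac{\zeta_j}{\alpha_j\vartheta_j}\Big\}.\tag{B.6}$$
The series converges in $L^2$, by the calculation in (B.4) and the moment bound in the proof of Lemma 3.

By Lemma 1(a,b), derivatives in $\tau$ satisfy
$$|\bar D_{ij}'|\le K/h_j,\qquad E(|\bar D_{ij}'|\mid\mathcal D)\le K.\tag{B.7}$$
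Fix $j$, and replace $w_j$ by $w_j^*$ in $Z_j$. The resulting change, and its derivative, have conditional second moments at most $K_j\|w_j-w_j^*\|^2$. Every continuously differentiable $Z$ satisfies
$$\sup_{\mathcal T}Z^2\le K\int_{\mathcal T}(Z^2+Z'^2).$$
By Lemma 2(b), the change is therefore $o_p(n^{-1/2})$ uniformly in $\tau$.

Consequently, for fixed $j_0$, the levels $j<j_0$ contribute to $n^{1/2}$ times (B.2) a normalized sum of independent copies of the corresponding partial sum of (B.6), up to $o_p(1)$. These copies are bounded and uniformly Lipschitz in $\tau$, so the normalized sum converges weakly to a Gaussian process.

At fixed $\tau$, (B.4)–(B.5) and Lemma 3 show that the remaining levels are negligible as $n\to\infty$ and then $j_0\to\infty$. This proves (a).

For (b), we bound the remaining levels in the supremum norm. Let
$$\mathcal L_a=\{j\le J:2^a\le j<2^{a+1}\},\qquad q=2^{a+1},$$
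and let $Z$ be a coordinate of $\sum_{j\in\mathcal L_a}Z_j$. On this block $h_j\ge2^{-q}$. By (B.4) and (B.7), given $\mathcal D$, both $Z(\tau)$ and $2^{-q}Z'(\tau)$ are sums of independent centered variables bounded by $Kq4^{-J}$, with total variance at most $K\sigma_{\mathcal L_a}^2$. By the moment form of Bernstein's inequality, their conditional $L^q$ norms are at most
$$\varrho\doteq K(q^{1/2}\sigma_{\mathcal L_a}+q^24^{-J}).$$

Now use
$$\sup_{\mathcal T}|Z|^q\le|\mathcal T|^{-1}\int_{\mathcal T}|Z|^q+q\int_{\mathcal T}|Z|^{q-1}|Z'|.$$
Hölder's inequality gives $E(\sup_{\mathcal T}|Z|\mid\mathcal D)\le(1+q2^q)^{1/q}\varrho\le K\varrho$. Summing over blocks and using (B.5),
$$n^{1/2}E\Big\{1_{\mathcal E_n}\sup_{\mathcal T}\Big\|\sum_{2^{a_0}\le j\le J}Z_j\Big\|\Big\}\le K\sum_{a\ge a_0}2^{a/2}\Big(\sum_{j\ge2^a}v_j\Big)^{1/2}+Kn^{1/2}J^24^{-J}.\tag{B.8}$$
The second term tends to zero. By (A.0) and $\mathcal I_2(G)<\infty$, the first tends to zero as $a_0\to\infty$.

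Thus $n^{1/2}(\hat\beta-\beta_0)$ is approximated arbitrarily well, in the supremum norm, by asymptotically tight processes. It is therefore asymptotically tight, and (a) identifies the limit. Finally, (B.2), (B.3), Lemma 3, (B.8) with $a_0=0$, and the bound $\sup_{\mathcal T}\|Z_0\|=O_p(n^{-1/2})$ are all uniform over $\mathcal F(L)$. They give the uniform rate. ∎

### Appendix C: Proofs of Proposition 1, Theorem 3 and Corollaries 1–3

Constants here may depend on $\beta_0$, $s$, $\tau$ and $\varepsilon$, but not on $n$ or $M$. Those in Lemma 5 and Theorem 3(a) do not depend on the law of $C$.

Fix a smooth function $\chi$ with compact support in $I$ and equal to 1 near $\mathcal T$. For $\theta=(\theta_\nu,\theta_\nu')_{\nu\le M}$, put
$$q_\theta(u)=\sum_{\nu=1}^M(\theta_\nu\cos2\pi\nu u+\theta_\nu'\sin2\pi\nu u),\qquad g_\theta=\chi q_\theta,\qquad \beta_\theta=\beta_0\circ(\mathrm{id}+g_\theta)^{-1}.$$
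The last definition is used when $\|g_\theta'\|_\infty\le1/2$. Under R3, the chain rule shows that $\beta_\theta\in\mathcal N$ whenever $\|g_\theta\|_{C^2}\le c$.

Under $\beta_\theta$, the variable $Y$ is distributed as $X^\top\beta_0(U)$ with $U$ having density $1+g_\theta'$. Given $(m,C,X)$, the event times carry no information on $\gamma$. The likelihood ratio of one observation is therefore
$$1+\mathcal S_\theta,\qquad \mathcal S_\theta=E_0\{g_\theta'(U)\mid m,C,X\}.$$

**Lemma 5.** *If $\mathcal X$ is compact and the $(s-1)$th derivative of $\beta_0$ is Lipschitz on $I$, then*
$$E_0\mathcal S_\theta^2\le K\sum_{\nu\le M}(\theta_\nu^2+\theta_\nu'^2)/\omega_\nu.$$

*Proof of Lemma 5.* Condition on $(X,C)$ and put $T=\mu_0(C)$. If $T=0$, then $\mathcal S_\theta=0$, so assume $T>0$. Write
$$\varphi(m)=\mathcal S_\theta,\qquad \bar\varphi(u)=E_0\{\varphi(m)\mid U=u\},\qquad \sigma^2=E_0\varphi^2=\int_0^1g_\theta'\bar\varphi.$$

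The Poisson mass satisfies the Charlier identity
$$\sum_m\frac{\{\partial_\lambda^b\mathrm{Po}(m;\lambda)\}^2}{\mathrm{Po}(m;\lambda)}=\frac{b!}{\lambda^b}.$$
The operator $(\lambda\partial_\lambda)^a$ is a linear combination of $\lambda^b\partial_\lambda^b$ with $b\le a$. On the support of $\chi$, the Poisson mean $\lambda=T\exp\{X^\top\beta_0(u)\}$ is at most $KT$. The Cauchy–Schwarz inequality and the chain rule give, almost everywhere on that support,
$$|\bar\varphi^{(a)}(u)|^2\le K(1+T)^aE_0(\varphi^2\mid U=u),\qquad 0\le a\le s.$$
Hence each $\psi\in\{\chi\bar\varphi,\chi'\bar\varphi\}$ satisfies $\|\psi\|_2^2+(1+T)^{-s}\|\psi^{(s)}\|_2^2\le K\sigma^2$. Its Fourier coefficients on $[0,1]$ therefore obey
$$\sum_\nu|\hat\psi_\nu|^2\max\{1,\nu^2/(1+T)\}^s\le K\sigma^2.$$

Since $\sigma^2=\int q_\theta'\chi\bar\varphi+\int q_\theta\chi'\bar\varphi$, Parseval's identity and Cauchy–Schwarz yield
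$$\sigma^2\le K\sigma\Big[\sum_\nu(\theta_\nu^2+\theta_\nu'^2)\,\nu^2\min\{1,(1+T)/\nu^2\}^s\Big]^{1/2}.$$
Divide by $\sigma$ when it is nonzero, square, and average over $(X,C)$. ∎

*Proof of Proposition 1.* Suppose the derivative $\dot\upsilon$ exists. Take $q_\theta(u)=\cos2\pi\nu u$. As $t\to0$, we have $(\beta_{t\theta}-\beta_0)/t\to-g_\theta\beta_0'$ uniformly.

The conditional probability in the definition of $\upsilon(\beta_{t\theta})$ lies in $[0,1]$. If the outer expectation were taken under $\beta_{t\theta}$, the result would be $\tau EX=\upsilon(\beta_0)(\tau)$. Thus
$$\|\upsilon(\beta_{t\theta})-\upsilon(\beta_0)\|_\infty\le K|t|\,E_0|\mathcal S_\theta|.$$
Lemma 5 with $s=2$ now gives
$$\|\dot\upsilon(g_\theta\beta_0')\|_\infty^2\le KE\min\big[\nu^2,\ \{1+\mu_0(C)\}^2/\nu^2\big].$$
The minimum is at most $1+\mu_0(C)$, so the right side tends to zero as $\nu\to\infty$ by dominated convergence. But $\|g_\theta\beta_0'\|_\infty\ge c$ for large $\nu$. Hence $\dot\upsilon$ has no continuous inverse. ∎

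*Proof of Theorem 3.* (a) Take
$$\rho=c_1\min\{M^{-2},(\bar V_M/n)^{1/2}\},\qquad q_\theta(u)=\rho\bar V_M^{-1}\sum_{\nu\le M}\omega_\nu\cos2\pi\nu(u-\tau).$$
Then $\|g_\theta\|_{C^2}\le K\rho M^2\le Kc_1$. By Lemma 5, $nE_0\mathcal S_\theta^2\le Kn\rho^2/\bar V_M\le Kc_1^2$. For small $c_1$, we have $\beta_\theta\in\mathcal N$, and the two sample laws are within total variation distance
$$\tfrac12\{(1+E_0\mathcal S_\theta^2)^n-1\}^{1/2}\le\tfrac12.$$
Since $g_\theta(\tau)=\rho$, the point $(\mathrm{id}+g_\theta)^{-1}(\tau)$ lies in $[\tau-2\rho,\tau-\rho/2]$. Hence $|\beta_{\theta l}(\tau)-\beta_{0l}(\tau)|\ge c\rho$. The two-point testing bound proves (a).

(b) We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). Consider a model that is differentiable in quadratic mean with nonsingular information $\mathcal J$, and a differentiable vector parameter $\psi$. For every estimator and every bowl-shaped loss applied to $n^{1/2}$ times its error, the limit inferior of the maximum risk over a neighborhood is at least the expected loss under $N(0,\dot\psi\mathcal J^{-1}\dot\psi^\top)$.

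For fixed $M$, the densities $1+\mathcal S_\theta$ are linear in $\theta$ with bounded coefficients. The model is therefore differentiable in quadratic mean at 0, with $\theta^\top\mathcal J\theta=E_0\mathcal S_\theta^2$.

The matrix $\mathcal J$ is nonsingular. Indeed, if $\mathcal S_\theta=0$, then for some $x$ and $T>0$,
$$\int g_\theta'(u)\exp\{-Te^{x^\top\beta_0(u)}\}\,e^{mx^\top\beta_0(u)}\,du=0\qquad\text{for all integers }m\ge0.$$
The Weierstrass theorem gives $g_\theta'=0$, and hence $\theta=0$.

By Lemma 5, $\mathcal J^{-1}\succeq c\,\mathrm{diag}(\omega_\nu,\omega_\nu)_{\nu\le M}$. For $u\in\mathcal T$, the derivative of $\theta\mapsto\beta_{\theta l}(u)$ at 0 is the linear map $\theta\mapsto-\beta_{0l}'(u)q_\theta(u)$.

Choose a nondegenerate closed interval $\mathcal T'\subset\mathcal T$ containing $\tau$ on which $|\beta_{0l}'|\ge c$. Let $\mathcal U\subset\mathcal T'$ be finite, and use the loss $1(\max_{\mathcal U}|\cdot|>t)$. Anderson's inequality says that enlarging a centered Gaussian covariance lowers the probability of a symmetric convex set. It gives
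$$\liminf_n\sup_{\beta\in\mathcal N}{\Pr}_\beta\Big\{n^{1/2}\max_{\mathcal U}|\tilde\beta_l-\beta_l|>t\Big\}\ge\Pr\Big\{c\max_{\mathcal U}|\mathbb Z_M|>t\Big\},\tag{C.1}$$
where
$$\mathbb Z_M(u)=\sum_{\nu\le M}\omega_\nu^{1/2}(z_\nu\cos2\pi\nu u+z_\nu'\sin2\pi\nu u)$$
and the $z_\nu,z_\nu'$ are independent standard normal variables.

Put $\bar v_j=2^{-j}/\bar G_s(4^j)$. By monotonicity,
$$2^{-j-2}\bar v_j\le\omega_\nu\le2^{1-j}\bar v_{j+1}\qquad(2^j\le\nu<2^{j+1}).\tag{C.2}$$
So $\mathcal I_1(\bar G_s)=\infty$ if and only if $\operatorname{Var}\mathbb Z_M(\tau)=\bar V_M\to\infty$. Taking $\mathcal U=\{\tau\}$ and $M\to\infty$ in (C.1) proves (b).

(c) By (b), we may assume $\sup_M\bar V_M<\infty$. Take $M=2^{j_1}-1$. If $2^{-j}\le y\le1/2$ and $k\ge j$, then
$$\sum_{2^k\le\nu<2^{k+1}}\sin^2\pi\nu y\ge2^{k-1}-\frac1{2\sin\pi y}\ge2^{k-2}.$$
By (C.2), two points at circular distance $y\ge2^{-j}$ satisfy
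$$E\{\mathbb Z_M(u)-\mathbb Z_M(u')\}^2=4\sum_{\nu\le M}\omega_\nu\sin^2\pi\nu y\ge\frac14\sum_{j\le k<j_1}\bar v_k.$$
There are $2^j$ points on the circle with this mutual separation.

Fernique's theorem states that a continuous stationary centered Gaussian process on the circle has expected supremum at least $c\int_0^\infty\{\log\mathsf N(\epsilon)\}^{1/2}d\epsilon$. Here $\mathsf N$ is the covering number in the $L^2$ metric of the process and $c$ is universal (Ledoux and Talagrand, 1991, Chapter 13). Therefore
$$E\sup_{[0,1]}|\mathbb Z_M|\ge c\sum_{1\le j<j_1}\{j^{1/2}-(j-1)^{1/2}\}\Big(\sum_{j\le k<j_1}\bar v_k\Big)^{1/2}.$$
By (A.0), this tends to infinity with $j_1$.

Finitely many translates of $\mathcal T'$ cover the circle, so $E\sup_{\mathcal T'}|\mathbb Z_M|\to\infty$ as well. By the Gaussian Poincaré inequality, this supremum has variance at most $\bar V_M$, which is bounded. It therefore tends to infinity in probability. Letting $\mathcal U$ increase to a dense subset of $\mathcal T'$ in (C.1), and then $M\to\infty$, proves (c). ∎

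*Proof of Corollary 1.* Sufficiency is Theorem 2 with $2L$ in place of $L$. By R2,
$$\bar G_s(t)\le Kt^{-s}\int_0^tu^{s-1}\Pr(1+C>u)\,du.\tag{C.3}$$
Let $H$ have index $-\kappa$. If $\kappa<2$, Karamata's theorem gives $\bar G_2\le KG$, and Theorem 3(b,c) gives necessity.

If $E(C^{1/2})<\infty$, which covers $\kappa\ge2$, then both $G(t)$ and $\bar G_2(t)$ are $O(t^{-1/2})$. All the integrals diverge, and Theorem 3 applies again. ∎

*Proof of Corollary 2.* Here $v_j\asymp2^{(2\kappa-1)j}$. For $\kappa<1/2$, use Theorem 2(a). For $\kappa\ge1/2$, use Theorem 1 with $2^J\asymp n^{1/(3+2\kappa)}$, for which $nG(t_J)/4^J\asymp2^J\to\infty$.

For the lower bounds, take an affine $\beta_0$ with nonzero slopes and $s>\kappa$. Then (C.3) gives $\omega_\nu\ge c\nu^{2\kappa-2}$. Apply Theorem 3(a) with $M=1$ if $\kappa<1/2$, with $M\asymp n^{1/8}$ if $\kappa=1/2$, and with $M\asymp n^{1/(3+2\kappa)}$ if $\kappa>1/2$.

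If $C$ is bounded, then $\omega_\nu\ge c_s\nu^{2s-2}$ for every $s$. This gives the lower bound $c_sn^{-2/(3+2s)}$ for every $s$. ∎

*Proof of Corollary 3.* Take $4^J\asymp n^{1/2}$ and $C$ independent of $X$, with
$$\Pr(C\ge t)=\min\{1,(n^{1/6}/t)^{3/4}\}\quad(t\le t_J),\qquad \Pr(C>t_J)=0.$$
Then $EC=O(n^{1/4})$ and $nG(t_J)/4^J\asymp n^{1/4}$. Also $V_J\le2+Kn^{-1/8}2^{J/2}=O(1)$. Theorem 1 gives the rate $n^{-1/2}$.

Conversely, take the affine $\beta_0$ used above. Since $\bar G_s(t)\le K(1+EC)/t$, we have $\bar V_M\ge cM/(1+EC)$. If $EC=o(n^{1/4})$, choose $M=o(n^{1/4})$ with $M/(1+EC)\to\infty$, and apply Theorem 3(a).

If $C=n^a$, take $M\asymp n^b$ with $a/2<b<1/4$. For large $s$, $\bar V_M\ge cM^{2s-1}n^{-as}\to\infty$, and Theorem 3(a) applies again. ∎
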